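\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{deff}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}
\title{A Short Proof of Finite Time Adaptive Stabilization\\ by Random Feedbacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Faradonbeh, Tewari, and Michailidis showed that an unknown linear system can be stabilized in finite time by applying a few random feedbacks and fitting each closed loop by least squares. The system only has to be stabilizable, and the noise may have sub-Weibull tails. Their proof combines two geometric lemmas with an identification theorem that occupies a separate paper.

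We give a short, self-contained proof for the same algorithm under the same assumptions, including the identification step. It rests on the Cayley--Hamilton theorem, a scalar drift estimate, and one standard moment inequality for martingales. The resulting sample size is uniform in the initial state, and contains neither the logarithmic factor in time nor the anti-concentration term of the original bound.
\end{abstract}

\section{Introduction}
\IEEEPARstart{L}{et} a state $x(t)\in\R^p$ be driven by an input $u(t)\in\R^r$ and a noise sequence $w(t)$ through
\begin{equation}\label{system}
x(t+1)=A_0x(t)+B_0u(t)+w(t+1),\qquad t=0,1,\ldots
\end{equation}
The operator sees one trajectory and knows neither $A_0$ nor $B_0$. The task is to find, in finite time and with high probability, a feedback matrix that makes the system stable.

Faradonbeh, Tewari, and Michailidis \cite{FTM} solve this problem by running $1+\lceil r/p\rceil$ Gaussian feedbacks in succession and intersecting the resulting least-squares confidence sets. Their main result \cite[Theorem 2]{FTM} says that, with high probability, the Riccati feedback of any parameter in the intersection stabilizes \eqref{system}. This is the result we reprove, as Theorem \ref{main}.

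The proof in \cite{FTM} uses rank and dimension counts to show that a random closed loop is regular and has no eigenvalue on the unit circle. It then invokes the identification theorem of \cite{FTMid}, which treats stable, explosive, and mixed dynamics in turn, and requires a lower bound on the random limit of a normalized Gram matrix. Sarkar and Rakhlin \cite{SR} later obtained sharper identification rates and allowed unit roots, with main results for sub-Gaussian noise of bounded density. They too estimate the diagonal blocks of the Gram matrix separately and then control the cross terms. Later stabilization guarantees such as \cite{Treven,Lale} concern different algorithms.

Four observations shorten the argument.
\begin{enumerate}
\item The trajectory is a noiseless trajectory plus two moving averages of the noise. The noiseless part is random and may be huge, but each of its coordinates, as a sequence in time, lies in one \emph{deterministic} space of dimension $p$. The noise has a small projection on that space, so the state never has to be bounded from above.
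\item A single polynomial identity gives all the lower bounds we need on the Gram matrix. No limiting matrix, block inversion, or self-normalized martingale is involved.
\item Anti-concentration is needed only for a scalar recursion, where it follows from a one-step drift inequality. The noise may be discrete.
\item Randomizing a stabilizer one entry at a time keeps the unstable eigenvalues \emph{simple}. This is stronger than regularity and quicker to prove, and it removes Jordan blocks from the analysis.
\end{enumerate}

Several ingredients are classical. Filtering a trajectory by the characteristic polynomial to bound the smallest eigenvalue of its Gram matrix goes back at least to Lai and Wei \cite{LW}. Writing explosive components in terms of future noise is familiar from \cite{Nielsen,PM}, and was recently used for Markov parameters in \cite{AJA}. The generic separation of eigenvalues by feedback is known from Davison and Wang \cite{DW}. The drift argument is of the usual Foster--Lyapunov type \cite{MT}. Our contribution is the way these are combined, chiefly in the proof of Theorem \ref{ident}. Beyond elementary linear algebra and probability, the only result we quote is the martingale inequality \eqref{rio}.

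Section \ref{formulation} sets up the problem and reduces it to estimation. Section \ref{identification} analyzes least squares for one closed loop, and Section \ref{stabilization} applies this analysis to random feedbacks. Two short computations are given in the appendices.

\subsection{Notation}
A prime denotes transposition without conjugation, and a bar denotes complex conjugation. We write $\norm{\cdot}$ for the Euclidean norm and its operator norm, $\preceq$ and $\prec$ for the semidefinite and definite orders, and $\norm{\xi}_{L^\gamma}=(\E\norm{\xi}^\gamma)^{1/\gamma}$. A square matrix is \emph{stable} if its eigenvalues lie in the open unit disk. With $q=p+r$, a pair of dynamics matrices is written as $\theta=[A,B]\in\R^{p\times q}$. For $L\in\R^{r\times p}$ we put $\tilde L=[I_p,L']'$, so that $\theta\tilde L=A+BL$.

\section{Problem Formulation}\label{formulation}
The setting is that of \cite{FTM}. The initial state is arbitrary. The vectors $w(t)$ are independent, not necessarily identically distributed, with mean zero and covariance $C\succ0$. The true parameter $\theta_0=[A_0,B_0]$ is stabilizable in the following sense.

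\begin{deff}[Stabilizability]
A matrix $L$ is a stabilizer for $\theta$ if $\theta\tilde L$ is stable. A parameter that has a stabilizer is called stabilizable.
\end{deff}

Fix cost matrices $Q\succ0$ and $R\succ0$. The feedback $L(\theta)$ designed for $\theta=[A,B]$ is computed from a solution $K\succeq0$ of the Riccati equation:
\begin{align}
K&=Q+A'KA-A'KB(B'KB+R)^{-1}B'KA,\label{riccati}\\
L(\theta)&=-(B'KB+R)^{-1}B'KA.\label{gain}
\end{align}
This design tolerates small errors in the parameter.

\begin{lem}[Stabilizing neighborhood]\label{nbhd}
There is $\epsilon_0\in(0,1]$ with the following property. If $\norm{\theta-\theta_0}<\epsilon_0$, then $\theta$ is stabilizable, \eqref{riccati} has exactly one solution $K\succeq0$, and $A_0+B_0L(\theta)$ is stable.
\end{lem}

Appendix \ref{appA} proves the lemma, which takes the place of Proposition 1 and Lemma 1 of \cite{FTM}. Quantitative results of this kind can be found in \cite{MTR,SF}. It remains to estimate $\theta_0$ to within $\epsilon_0$.

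\section{Closed-loop Identification}\label{identification}
Under a fixed feedback, the state obeys $x(t+1)=Dx(t)+w(t+1)$ for some $D\in\R^{p\times p}$. Let $\hat D_n$ minimize $\sum_{t=0}^{n-1}\norm{x(t+1)-Ex(t)}^2$ over $E\in\R^{p\times p}$. We keep the tail condition of \cite{FTM} throughout.

\begin{assum}[Sub-Weibull noise]\label{tail}
For some $b_1,b_2,\alpha>0$, every coordinate of every noise vector satisfies $\PP(|w_i(t)|>y)\le b_1\exp(-y^\alpha/b_2)$ for all $y>0$.
\end{assum}

We write $a\lesssim b$ when $a\le cb$ for a constant $c$ depending only on $D,b_1,b_2,\alpha$ and the extreme eigenvalues of $C$. Integrating the tail bound gives
\begin{equation}\label{moments}
\norm{w(t)}_{L^\gamma}\lesssim\gamma^{1/\alpha}\qquad(\gamma\ge2).
\end{equation}
We will combine this with Rio's form of Burkholder's inequality \cite{Rio}: real martingale differences $d_1,\ldots,d_n\in L^\gamma$ satisfy
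\begin{equation}\label{rio}
\Big\lVert\sum_t d_t\Big\rVert_{L^\gamma}^2\le(\gamma-1)\sum_t\norm{d_t}_{L^\gamma}^2\qquad(\gamma\ge2).
\end{equation}

\begin{deff}[Admissibility]
The matrix $D$ is admissible if it has no eigenvalue on the unit circle, and each eigenvalue outside the circle is algebraically simple.
\end{deff}

The next statement, proved in Appendix \ref{appB}, says that an unstable mode escapes from the origin wherever it starts.

\begin{prop}[Escape]\label{escape}
Let $\zeta(t+1)=\lambda\zeta(t)+\xi(t+1)$, where $\lambda\in\C$, $|\lambda|>1$, and the $\xi(t)$ are independent complex random variables with $\E\xi(t)=0$, $\E|\xi(t)|^2=1$, and $\E|\xi(t)|^4\le\mu$. There is $c=c(|\lambda|,\mu)>0$ such that, for all $\zeta(0)\in\C$, $t\ge0$, and $y>0$,
\[
\PP(|\zeta(t)|\le y)\le(1+y^2)e^{-ct}.
\]
\end{prop}

\begin{thm}[Identification from any initial state]\label{ident}
Let $D$ be admissible. There is a constant $\rho=\rho(D)$, depending otherwise only on $b_1,b_2,\alpha$ and the extreme eigenvalues of $C$, with the following property. For all $x(0)\in\R^p$, $0<\epsilon\le1$, and $0<\delta\le1/2$, the condition
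\begin{equation}\label{sample}
n\ge N_D(\epsilon,\delta):=\frac{\rho}{\epsilon^2}\Big(\log\frac1\delta\Big)^{1+4/\alpha}
\end{equation}
implies $\PP(\norm{\hat D_n-D}\le\epsilon)\ge1-\delta$.
\end{thm}

\begin{proof}[\bf Proof of Theorem \ref{ident}]
Put
\[
X=[x(0),\ldots,x(n-1)],\qquad W=[w(1),\ldots,w(n)],\qquad V=XX'.
\]
When $V$ is invertible, $\hat D_n-D=WX'V^{-1}$. Let $\eta=n^{-1/2}(\log(1/\delta))^{1/2+2/\alpha}$, so that
\[
n^{-1/2}\lesssim\eta\le\epsilon/\sqrt\rho.
\]
Implied constants will not depend on $\rho$. By taking $\rho$ large we may therefore assume that $\eta$ is small and $n\ge2p$, and it suffices to show that $\norm{\hat D_n-D}\lesssim\eta$ with probability at least $1-\delta$.

Let $\chi(\omega)=\sum_{j=0}^p\chi_j\omega^j=\det(\omega I-D)$. Below, $\lambda$ ranges over the eigenvalues of $D$ outside the unit circle, if there are any. Since these are simple, we can choose $v_\lambda,f_\lambda\in\C^p$ with
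\[
Dv_\lambda=\lambda v_\lambda,\qquad f_\lambda'D=\lambda f_\lambda',\qquad f_\lambda'C\bar f_\lambda=1,\qquad f_\lambda'v_\lambda=1.
\]
Then $\Pi=\sum_\lambda v_\lambda f_\lambda'$ is the real spectral projection onto the unstable subspace. All remaining eigenvalues lie in the open disk, so $\norm{D^j(I-\Pi)}$ decays geometrically in $j$.

\emph{Step 1: Splitting the trajectory.} Define
\[
y(t)=\sum_{s=1}^{t}D^{t-s}(I-\Pi)w(s),\qquad
z(t)=-\sum_{s=t+1}^{n}\sum_\lambda\lambda^{t-s}v_\lambda f_\lambda'w(s),
\]
and $h(t)=x(t)-y(t)-z(t)$. Collect these vectors for $0\le t<n$ as the columns of $Y,Z,H$. Each of $Y$ and $Z$ is a sum of column shifts of $W$, padded with zeros and multiplied on the left by geometrically decaying matrices. Hence
\begin{equation}\label{split}
X=H+Y+Z,\qquad Z=\Pi Z,\qquad \norm Y+\norm Z\lesssim\norm W.
\end{equation}
We have $y(t+1)-Dy(t)=(I-\Pi)w(t+1)$ and $z(t+1)-Dz(t)=\Pi w(t+1)$, so $h(t+1)=Dh(t)$. By Cayley--Hamilton, every row of $H$ lies in the $p$-dimensional space
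\[
\Big\{(a_0,\ldots,a_{n-1})\in\R^n:\ \sum_{j=0}^p\chi_ja_{t+j}=0\ \text{ for }0\le t<n-p\Big\}.
\]
Let the columns of $U\in\R^{n\times p}$ be an orthonormal basis of this space. Then $U$ is deterministic and $H=HUU'$.

\emph{Step 2: Filtering.} For any monic polynomial $g(\omega)=\sum_{j=0}^dg_j\omega^j$, iterating the dynamics gives
\begin{equation}\label{filter}
\sum_{j=0}^dg_jx(t+j)=g(D)x(t)+\sum_{j=1}^dG_jw(t+j),
\end{equation}
where $G_j=\sum_{i=j}^dg_iD^{i-j}$, and in particular $G_d=I$. With $\ell=\lfloor(n-1)/p\rfloor\ge n/(2p)$, put
\[
m(i)=\sum_{j=0}^p\chi_jx(ip+j),\qquad \Sigma=\sum_{i=0}^{\ell-1}m(i)m(i)'.
\]
Take $g=\chi$ in \eqref{filter}. Since $\chi(D)=0$, the $m(i)$ are linear functions of disjoint blocks of $p$ noise vectors. Thus they are independent, and $\E[m(i)m(i)']=\sum_jG_jCG_j'\succeq C$. Each state enters at most two of the $m(i)$, so Cauchy--Schwarz bounds $\Sigma$ in terms of $V$. Altogether,
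\begin{equation}\label{gram}
\E\Sigma\succeq\frac n{2p}C,\qquad \Sigma\preceq2\Big(\sum_{j=0}^p\chi_j^2\Big)V.
\end{equation}

\emph{Step 3: The good event.} We claim that, with probability at least $1-\delta$,
\begin{gather}
\norm{\Sigma-\E\Sigma}+\norm{WW'-nC}+\norm{WY'}+\norm{\sqrt n\,WU}\lesssim n\eta,\label{good1}\\
|f_\lambda'x(n-p)|\ge n\quad\text{for every }\lambda.\label{good2}
\end{gather}
By Minkowski's inequality, the bound \eqref{moments} also holds for $m(i)$ and $y(t)$. Moreover, $y(t)$ depends only on $w(1),\ldots,w(t)$, and the columns of $U$ are deterministic unit vectors. So each of the $4p^2$ entries of the matrices in \eqref{good1} is a sum of martingale differences $d_t$ with $\sum_t\norm{d_t}_{L^\gamma}^2\lesssim n\gamma^{4/\alpha}$; for the products, use $\norm{ab}_{L^\gamma}\le\norm a_{L^{2\gamma}}\norm b_{L^{2\gamma}}$. Choose $\gamma=\log(8p^2/\delta)$, for which $2\le\gamma\lesssim\log(1/\delta)$. By \eqref{rio}, each entry has $L^\gamma$ norm $\lesssim\sqrt n\,\gamma^{1/2+2/\alpha}\lesssim n\eta$. By Markov's inequality, its magnitude exceeds $e$ times that norm with probability at most $e^{-\gamma}$. Hence \eqref{good1} fails with probability at most $\delta/2$.

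Next apply Proposition \ref{escape} to each $\zeta(t)=f_\lambda'x(t)$. For a constant $c>0$, the probability that \eqref{good2} fails is at most $p(1+n^2)e^{-c(n-p)}\lesssim e^{-cn/2}$. Since $\rho\log(1/\delta)\lesssim n$ and $\delta\le1/2$, this probability is at most $\delta/2$ when $\rho$ is large.

\emph{Step 4: The error on the good event.} The rest is deterministic. Because $\eta$ is small, \eqref{gram} and \eqref{good1} give $\Sigma\succeq nC/(4p)$, so $V$ is invertible. Writing $T=V^{-1/2}$, we get
\[
\norm T\lesssim n^{-1/2},\qquad \norm{TX}=1,\qquad \norm W\lesssim\sqrt n.
\]
With \eqref{split}, it follows that $\norm{TH}\le1+\norm T(\norm Y+\norm Z)\lesssim1$.

On the unstable subspace, $T$ is smaller still. Take $g(\omega)=\chi(\omega)/(\omega-\lambda)$. This is the characteristic polynomial of $D$ on the invariant subspace $\ker f_\lambda'$, so $g(D)=g(\lambda)v_\lambda f_\lambda'$. Also $g(\lambda)\ne0$, as $\lambda$ is simple. Multiplying \eqref{filter} at $t=n-p$ by $T$ yields
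\[
|f_\lambda'x(n-p)|\,\norm{Tv_\lambda}\lesssim\norm{TX}+\norm T\norm W\lesssim1.
\]
By \eqref{good2}, $\norm{Tv_\lambda}\lesssim1/n$ for every $\lambda$, and so $\norm{T\Pi}\lesssim1/n$. Finally, $X=HUU'+Y+\Pi Z$ gives
\begin{align*}
\norm{TXW'}&\le\norm{TH}\norm{WU}+\norm T\norm{WY'}+\norm{T\Pi}\norm Z\norm W\\
&\lesssim\sqrt n\,\eta+\sqrt n\,\eta+1\lesssim\sqrt n\,\eta.
\end{align*}
Therefore $\norm{\hat D_n-D}\le\norm T\norm{TXW'}\lesssim\eta$.
\end{proof}

\begin{remark}\label{compare}
The sample size in \cite{FTM} is defined by
\begin{equation}\label{old}
\frac n{(\log n)^{4/\alpha}}\ge\frac\rho{\epsilon^2}\bigg(\Big(\log\frac1\delta\Big)^{1+4/\alpha}+\log\frac1{\psi(\delta)}\bigg).
\end{equation}
Here $\psi(\delta)\in(0,1]$ is a small number that bounds a normalized Gram matrix from below with high probability, and $\rho$ is a large constant depending on the same data as ours. We do not compare numerical values of $\rho$. For $n\ge3$, \eqref{old} implies \eqref{sample}, so our results cover episode lengths of the original form.
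\end{remark}

\section{Stabilization Algorithm}\label{stabilization}
We first check that random feedbacks produce closed loops to which Theorem \ref{ident} applies.

\begin{lem}[Closed-loop admissibility]\label{generic}
If $L\in\R^{r\times p}$ has independent standard Gaussian entries, then $D=A_0+B_0L$ is admissible almost surely.
\end{lem}

\begin{proof}[\bf Proof of Lemma \ref{generic}]
Let $L_\star$ be a stabilizer for $\theta_0$, and let $\lambda_1,\ldots,\lambda_p$ be the eigenvalues of $D$. The function
\[
\det(I-D\otimes D)=\prod_{i,j}(1-\lambda_i\lambda_j)
\]
is a polynomial in $L$ that is nonzero at $L_\star$, so it is nonzero almost surely. The spectrum of $D$ is closed under conjugation, so this excludes eigenvalues on the unit circle.

Call a polynomial \emph{good} if it has no multiple root outside the unit circle. Start from $L_\star$, whose closed loop has a good characteristic polynomial, and overwrite its entries one at a time by those of $L$. Each step alters one column of the closed-loop matrix. It therefore changes the characteristic polynomial from $\chi$ to $\chi+sg$, where $\deg g<p=\deg\chi$, and the increment $s$ has a density and is independent of $(\chi,g)$. It suffices to show that if $\chi$ is good, then $\chi+sg$ is good for all but finitely many $s$.

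We may assume $g\ne0$. Then $g/\chi$ is not constant, so $\dot\chi g-\chi\dot g$ is a nonzero polynomial, where the dot denotes differentiation. A multiple root $\omega$ of $\chi+sg$ satisfies
\[
\chi(\omega)+sg(\omega)=0,\qquad \dot\chi(\omega)+s\dot g(\omega)=0,
\]
and so is one of the finitely many zeros of $\dot\chi g-\chi\dot g$. For each such zero with $|\omega|>1$, this system is affine in $s$ and fails at $s=0$. Hence it holds for at most one $s$.
\end{proof}

We now recall the procedure of \cite{FTM}. Fix $\delta\in(0,1)$ and $k=1+\lceil r/p\rceil\ge2$. Draw $L_1,\ldots,L_k$ as in Lemma \ref{generic}, independently of each other and of the noise, and put $D_i=\theta_0\tilde L_i$. Define
\begin{equation}\label{precision}
M=[\tilde L_1,\ldots,\tilde L_k],\qquad \sigma=\inf_{\theta\ne0}\frac{\norm{\theta M}}{\norm\theta},\qquad \tilde\epsilon=\frac{\epsilon_0\sigma}{2k}.
\end{equation}
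Subtracting the first block column of $M$ from the others shows that
\[
\operatorname{rank}M=p+\operatorname{rank}[L_2-L_1,\ldots,L_k-L_1].
\]
The last matrix has a density and at least $r$ columns, so $\operatorname{rank}M=q$ and $\sigma>0$ almost surely. The choice $\theta=[I_p,0]$ gives $\sigma\le\sqrt k$. Thus $0<\tilde\epsilon\le1$.

Let the switching times $0=\tau_0<\cdots<\tau_k$ be integers, determined by the feedbacks, with
\begin{equation}\label{times}
\tau_i-\tau_{i-1}\ge N_{D_i}(\tilde\epsilon,\delta/k).
\end{equation}
As in \cite{FTM}, the constants $\epsilon_0$ and $\rho$ entering these choices depend on the true system.

\begin{algorithm}[ht]
\caption{{\bf Adaptive Stabilization} \cite{FTM}}\label{algo}
\begin{algorithmic}
\State Draw $L_1,\ldots,L_k$, and set $\tilde\epsilon$ and $\tau_1,\ldots,\tau_k$ by \eqref{precision} and \eqref{times}
\For{$i=1,\ldots,k$}
\State Use the input $u(t)=L_ix(t)$ for $\tau_{i-1}\le t<\tau_i$
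\State $\hat D^{(i)}\gets\arg\min_E\sum_{t=\tau_{i-1}}^{\tau_i-1}\norm{x(t+1)-Ex(t)}^2$
\State $\Omega^{(i)}\gets\{\theta\in\R^{p\times q}:\norm{\theta\tilde L_i-\hat D^{(i)}}\le\tilde\epsilon\}$
\EndFor
\State \textbf{return} $\Omega^{(0)}=\bigcap_{i=1}^k\Omega^{(i)}$
\end{algorithmic}
\end{algorithm}

To analyze the algorithm, condition on the feedbacks. The switching times are then fixed, and almost surely every $D_i$ is admissible. The noise of episode $i$ is independent of its starting state $x(\tau_{i-1})$. That state may be exponentially large, but Theorem \ref{ident} is uniform in it. Hence $\norm{\hat D^{(i)}-D_i}\le\tilde\epsilon$ with probability at least $1-\delta/k$, and a union bound gives $\theta_0\in\Omega^{(0)}$ with probability at least $1-\delta$.

On this event, every $\theta\in\Omega^{(0)}$ satisfies $\norm{(\theta-\theta_0)\tilde L_i}\le2\tilde\epsilon$ for all $i$. Consequently,
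\[
\norm{\theta-\theta_0}\le\frac{\norm{(\theta-\theta_0)M}}\sigma\le\frac{2\sqrt k\,\tilde\epsilon}\sigma=\frac{\epsilon_0}{\sqrt k}<\epsilon_0.
\]
By Lemma \ref{nbhd}, we have proved the main theorem.

\begin{thm}[Stabilization]\label{main}
Let $\theta_0$ be stabilizable, and let the noise vectors be independent and centered, have covariance $C\succ0$, and satisfy Assumption \ref{tail}. For every $x(0)$ and every $\delta\in(0,1)$, the output of Algorithm \ref{algo} satisfies
\[
\PP\Big(\theta_0\in\Omega^{(0)},\ \text{and }A_0+B_0L(\theta)\text{ is stable for all }\theta\in\Omega^{(0)}\Big)\ge1-\delta.
\]
The bound also holds conditionally on almost every draw of the feedbacks.
\end{thm}

\begin{remark}
As observed in \cite{FTM}, the independent Gaussian columns can be replaced by independent columns whose law gives no mass to manifolds of dimension less than $r$. Our proof covers this case. The feedbacks for which $\sigma=0$ or some $D_i$ is inadmissible form a semialgebraic set, and we showed that it is Lebesgue null. It therefore lies in the zero set of a nonzero polynomial. Conditioning on one column at a time shows that such a set has probability zero under these laws too.
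\end{remark}

\section{Conclusion}
The stabilization theorem of \cite{FTM} can be proved without the general theory of least squares for unstable systems. Random feedback makes the unstable eigenvalues simple, and for such closed loops the estimation error splits into three terms that are bounded directly. Theorem \ref{ident} does not treat unstable Jordan blocks, as \cite{FTMid} does, or unit roots, as \cite{SR} does. By Lemma \ref{generic}, Algorithm \ref{algo} almost surely meets neither.

The constant $\rho(D)$ deteriorates when eigenvalues approach the unit circle or unstable eigenvalues approach each other. A quantitative form of Lemma \ref{generic} would be a natural step toward tail bounds for the random running time $\tau_k$.

\appendices
\section{Proof of Lemma \ref{nbhd}}\label{appA}
\begin{proof}
We use the usual monotone iteration \cite{Bertsekas}. Let $S=\operatorname{diag}(Q,R)$, and let $\mathcal R_\theta(K)$ be the right side of \eqref{riccati}. Completing the square shows that, for all $K\succeq0$ and all $L$,
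\begin{equation}\label{square}
\mathcal R_\theta(K)\preceq\tilde L'(S+\theta'K\theta)\tilde L,
\end{equation}
with equality when $L$ is the right side of \eqref{gain}. Hence $\mathcal R_\theta$ is an order-preserving map of the positive semidefinite cone to itself. Also, a matrix $F$ is stable whenever $K\succ F'KF$ for some $K\succeq0$, as one sees by testing on its eigenvectors.

Let $L_\star$ be a stabilizer for $\theta_0$, let $D_\star=\theta_0\tilde L_\star$, and put $P=\sum_{t\ge0}(D_\star')^t(I+\tilde L_\star'S\tilde L_\star)D_\star^t$. Then $P=I+\tilde L_\star'(S+\theta_0'P\theta_0)\tilde L_\star$. By continuity, there is $\epsilon_0\in(0,1]$ such that $\norm{\theta-\theta_0}<\epsilon_0$ implies
\[
P\succ\tilde L_\star'(S+\theta'P\theta)\tilde L_\star,\qquad
\norm{\theta-\theta_0}\,(\norm\theta+\norm{\theta_0})\,\norm P<\lambda_{\min}(S).
\]
The first inequality shows that $L_\star$ stabilizes $\theta$ and that $\mathcal R_\theta(P)\preceq P$. So the iterates of $\mathcal R_\theta$ from $0$ increase to a solution $K\preceq P$ of \eqref{riccati}. The second inequality then gives $\norm{\theta'K\theta-\theta_0'K\theta_0}<\lambda_{\min}(S)$. With $L$ given by \eqref{gain}, and since $\tilde L$ has full column rank,
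\[
K=\tilde L'(S+\theta'K\theta)\tilde L\succ(\theta_0\tilde L)'K(\theta_0\tilde L).
\]
Thus $\theta_0\tilde L$ is stable.

For uniqueness, let $K_1,K_2\succeq0$ be solutions, and let $F=\theta\tilde L$, where $L$ is now the gain of $K_2$. By \eqref{square}, $K_2\succ F'K_2F$ and $K_1-K_2\preceq F'(K_1-K_2)F$. The first relation makes $F$ stable, so iterating the second gives $K_1\preceq K_2$. By symmetry, $K_1=K_2$.
\end{proof}

\section{Proof of Proposition \ref{escape}}\label{appB}
\begin{proof}
Put $\kappa=1-|\lambda|^{-2}$ and $\beta=\max\{16/\kappa,4\mu\}$. We show that $(\beta+|\zeta(t)|^2)^{-1}$ contracts in mean. Condition on $\zeta(t)$, and write
\[
a=\lambda\zeta(t),\qquad s=\beta+|a|^2,\qquad \Delta=2\operatorname{Re}\big(\bar a\,\xi(t+1)\big)+|\xi(t+1)|^2.
\]
Then $s+\Delta=\beta+|\zeta(t+1)|^2\ge\beta$, $\E\Delta=1$, and $\E\Delta^2\le8|a|^2+2\mu\le\beta(\kappa|a|^2+1)/2$. Therefore
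\[
\E\frac s{s+\Delta}=\E\Big[1-\frac\Delta s+\frac{\Delta^2}{s(s+\Delta)}\Big]\le1+\frac{\kappa|a|^2-1}{2s}.
\]
Multiply by $(\beta+|\zeta(t)|^2)/s=1-\kappa|a|^2/s$ and apply $1+u\le e^u$ to both factors. Since $\kappa\beta\ge1$, we obtain
\[
\E\frac{\beta+|\zeta(t)|^2}{\beta+|\zeta(t+1)|^2}\le\exp\Big(-\frac{\kappa|a|^2+1}{2s}\Big)\le e^{-1/(2\beta)}.
\]
Iterating gives the unconditional bound $\E[(\beta+|\zeta(t)|^2)^{-1}]\le\beta^{-1}e^{-t/(2\beta)}$. By Markov's inequality, $\PP(|\zeta(t)|\le y)\le(1+y^2/\beta)e^{-t/(2\beta)}$. As $\beta\ge1$, the claim holds with $c=1/(2\beta)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{FTM} M. K. S. Faradonbeh, A. Tewari, and G. Michailidis, ``Finite time adaptive stabilization of LQ systems,'' arXiv:1807.09120, 2018.
\bibitem{FTMid} M. K. S. Faradonbeh, A. Tewari, and G. Michailidis, ``Finite time identification in unstable linear systems,'' \emph{Automatica}, vol. 96, pp. 342--353, 2018.
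\bibitem{SR} T. Sarkar and A. Rakhlin, ``Near optimal finite time identification of arbitrary linear dynamical systems,'' in \emph{Proc. ICML}, 2019; arXiv:1812.01251.
\bibitem{Treven} L. Treven, S. Curi, M. Mutn\'y, and A. Krause, ``Learning stabilizing controllers for unstable linear quadratic regulators from a single trajectory,'' in \emph{Proc. L4DC}, 2021.
\bibitem{Lale} S. Lale, K. Azizzadenesheli, B. Hassibi, and A. Anandkumar, ``Reinforcement learning with fast stabilization in linear dynamical systems,'' in \emph{Proc. AISTATS}, 2022.
\bibitem{LW} T. L. Lai and C. Z. Wei, ``Asymptotic properties of multivariate weighted sums with applications to stochastic regression in linear dynamic systems,'' in \emph{Multivariate Analysis VI}. North-Holland, 1985, pp. 375--393.
\bibitem{Nielsen} B. Nielsen, ``Singular vector autoregressions with deterministic terms: Strong consistency and lag order determination,'' Nuffield College discussion paper, 2008.
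\bibitem{PM} P. C. B. Phillips and T. Magdalinos, ``Inconsistent VAR regression with common explosive roots,'' \emph{Econometric Theory}, vol. 29, no. 4, pp. 808--837, 2013.
\bibitem{AJA} A. Al-Tawaha, M. Jin, and K. F. Aljanaideh, ``Finite-time Markov-parameter identification of LTI systems using non-causal FIR models: A unified framework for stable and unstable systems,'' arXiv:2605.24393, 2026.
\bibitem{DW} E. J. Davison and S. H. Wang, ``Properties of linear time-invariant multivariable systems subject to arbitrary output and state feedback,'' \emph{IEEE Trans. Automat. Control}, vol. 18, no. 1, pp. 24--32, 1973.
\bibitem{MT} S. P. Meyn and R. L. Tweedie, \emph{Markov Chains and Stochastic Stability}, 2nd ed. Cambridge University Press, 2009.
\bibitem{MTR} H. Mania, S. Tu, and B. Recht, ``Certainty equivalence is efficient for linear quadratic control,'' in \emph{Proc. NeurIPS}, 2019.
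\bibitem{SF} M. Simchowitz and D. Foster, ``Naive exploration is optimal for online LQR,'' in \emph{Proc. ICML}, 2020, pp. 8937--8948.
\bibitem{Rio} E. Rio, ``Moment inequalities for sums of dependent random variables under projective conditions,'' \emph{J. Theoret. Probab.}, vol. 22, pp. 146--163, 2009.
\bibitem{Bertsekas} D. P. Bertsekas, \emph{Dynamic Programming and Optimal Control}, vol. 1. Athena Scientific, 1995.
\end{thebibliography}

\end{document}
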